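# A Performance-Difference Identity for Simplifying the Theory of Risk-Sensitive RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-Sensitive GRPO (RS-GRPO), due to Jiang et al. (2025), rests on a policy gradient theorem for the exponential-utility objective and on three lemmas about softmax updates. The known proof of the theorem first computes an uncentered gradient and then inserts a baseline. We start instead from a *performance-difference identity* that follows directly from the definitions. Differentiating it once gives the theorem, baseline included, at every risk level. Evaluating it at the current policy lets us prove the lemmas without estimating the advantage of any optimal action. The longest proof in the original paper then reduces to one chain of inequalities, which also gives an explicit and asymptotically sharp threshold.

## 1 Introduction

Reinforcement learning (RL) on a pretrained language model can reinforce likely answers at the expense of better but rarer ones. Jiang et al. [6] counter this by replacing the mean reward with an exponential-utility objective at risk level $\beta$. Their main theorem (Theorem 1) writes its gradient as an ordinary policy gradient with a modified advantage. Their Lemmas 2–4 use this formula to show that a standard update can lose mass on optimal actions, that a large $\beta$ prevents the loss, and that the gain eventually shrinks as $\beta$ grows.

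The existing proofs make little use of the fact that the advantage is **centered**. In the theorem, centering is added at the end and requires the separate fact that the score function has mean zero. In Lemma 4, optimal and suboptimal actions are estimated separately, although the advantages of the second group determine those of the first.

We put centering first. **The contributions are the following:**

- We prove Theorem 1 by differentiating one identity, with no baseline argument. The original proof is already short, so the saving is one of its two steps. (Section 4.)
- We prove all three lemmas, for any number of optimal actions and every learning rate. The saving is largest for Lemma 4, where one derivative estimate replaces two estimates and four auxiliary thresholds. (Section 5.)
- The shorter proofs give stronger statements. Lemma 2 holds at every fixed $\beta$, and Lemma 4 gains an explicit, asymptotically sharp threshold. (Section 5 and Appendix C.)

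## 2 Related Work

**Risk-Sensitive Policy Gradients.** Exponential utility in Markov decision processes goes back to Howard and Matheson [5]. Nass et al. [10] derive the uncentered form of Theorem 1 by the likelihood-ratio method [12], and note that a baseline may be subtracted. Jiang et al. [6] carry out these two steps, and theirs is the shortest earlier proof of the centered formula that we know. Granados and Pacheco [3] treat sequential problems. Dong et al. [1] use the centered formula with $\beta<0$ and observe that its sample version has mean zero. Up to sign conventions, the zero-mean equation describes the objective as a shortfall risk [2], and Gupte et al. [4] differentiate such risks by the implicit function theorem.

**Performance Differences.** Our identity is a one-step, exponential-utility analogue of the performance-difference lemma of Kakade and Langford [7]. The idea of freezing the advantage and differentiating only the new policy comes from that work and from trust-region methods [11]. We claim neither this idea nor the gradient formula as new. Our contribution is the shortened arguments summarized in Table 1.

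**Softmax Dynamics.** Mei et al. [9] and Mei and Osband [8] study the attraction of softmax policy gradient to suboptimal corners of the simplex. From [6] we keep the Jensen step in Lemma 2, the threshold in Lemma 3, and the plan of differentiating in $\beta$ for Lemma 4.

**Table 1: Ingredients of the proofs.**

| Result | Jiang et al. [6] | This paper |
|---|---|---|
| Theorem 1 | Differentiate the objective, then insert a baseline | Differentiate one identity |
| Lemma 2 | Reward-dependent constraints and estimates near a corner | The weights $(2/3,1/3)$ and continuity |
| Lemma 3 | Signs of all advantages | Signs of suboptimal advantages |
| Lemma 4 | Two derivative estimates, four auxiliary thresholds | One estimate, one explicit threshold |

## 3 Background

A prompt $x$ is drawn from $\mathcal D$, a response $y$ is drawn from $\pi_\theta(\cdot|x)$, and the reward is $r(x,y)$. We suppress $x$ when it is fixed.

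We use the regularity conventions implicit in [6]. The policy is positive and differentiable in $\theta$, the expectations below are finite, and gradients may be exchanged with sums over responses and averages over prompts. The last two conditions are automatic for a finite prompt set and responses of bounded length over a finite vocabulary. For continuous responses, read sums as integrals.

## 4 Risk-Sensitive RL through Performance Differences

**Objective.** For $\beta\ne0$, the objective and advantage of [6] are

$$
\mathcal J_x(\pi)=\frac1\beta\log\mathbb E_{\pi}\big[e^{\beta r}\big],\qquad
\mathcal J_{\rm RS}(\pi)=\mathbb E_{x\sim\mathcal D}[\mathcal J_x(\pi)],\qquad
A^\pi_\beta(y)=\frac1\beta\left(\frac{e^{\beta r(y)}}{\mathbb E_\pi[e^{\beta r}]}-1\right). \tag{1}
$$

At $\beta=0$ we take $\mathcal J_x(\pi)=\mathbb E_\pi[r]$ and $A_0^\pi=r-\mathbb E_\pi[r]$, as in standard RL.

**Identity.** Average the advantage of $\pi$ under a second policy $\mu$. Since $\mathbb E_\mu[e^{\beta r}]=e^{\beta\mathcal J_x(\mu)}$ by definition, and likewise for $\pi$,

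$$
\boxed{\ \mathbb E_{y\sim\mu}\big[A^\pi_\beta(y)\big]=\varphi_\beta\big(\mathcal J_x(\mu)-\mathcal J_x(\pi)\big),\qquad \varphi_\beta(t):=\frac{e^{\beta t}-1}{\beta}.\ } \tag{2}
$$

With $\varphi_0(t):=t$, this also holds at $\beta=0$. For every $\beta$ we have $\varphi_\beta'(0)=1$ and $\varphi_\beta(0)=0$. The next two subsections use these facts in turn.

### 4.1 Policy Gradient from the Identity

Since $\varphi_\beta'(0)=1$, the expected advantage equals the change in the objective to first order. This is the main theorem, whose proof is written out in Appendix C.1.

**Theorem 1** ([6, Theorem 1]). *For every $\beta\in\mathbb R$,*

$$
\nabla_\theta\mathcal J_{\rm RS}(\pi_\theta)=\mathbb E_{x\sim\mathcal D,\ y\sim\pi_\theta(\cdot|x)}\big[A^{\pi_\theta}_\beta(y)\,\nabla_\theta\log\pi_\theta(y|x)\big].
$$

### 4.2 Analysis of the Centered Advantage

Taking $\mu=\pi$ in Eq. (2) gives

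$$
\mathbb E_{y\sim\pi}\big[A^\pi_\beta(y)\big]=0. \tag{3}
$$

All optimal responses have the same reward, hence the same advantage. By Eq. (3), this common value is positive whenever all the other advantages are negative. For fixed $\pi$, it also falls whenever they rise. It is therefore enough to study suboptimal responses.

## 5 Why Suboptimal Actions Are Enough

We now turn to the bandit results. Here we state them for a single optimal action $a^*$. Appendix C.2 states and proves them with ties allowed.

**Setup and Notation.** There are $K$ actions with a nonconstant reward $r$, and $\pi$ is the softmax policy with logits $\theta\in\mathbb R^K$. Let $\tilde\pi^\beta$ be the policy after one exact gradient step at risk level $\beta$, with learning rate $\alpha>0$. Write $p=\pi(a^*)$, and let $\Delta>0$ be the gap between the two largest reward values.

The first lemma says that an update can move away from the optimum. Jiang et al. treat $\beta=0$.

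**Lemma 2.** *Suppose that $r$ takes at least three values. For each fixed $\beta\in\mathbb R$, some softmax policy has $\tilde\pi^\beta(a^*)<p$.*

If the policy is fixed first and $\beta$ is chosen afterwards, the loss can always be avoided.

**Lemma 3.** *If $\beta\Delta\ge\log(1/p)$, then $\tilde\pi^\beta(a^*)>p$.*

Slightly beyond this level, raising $\beta$ reduces the gain. The function $(1+t)e^{-t}$ decreases strictly from $1$ to $0$ on $[0,\infty)$, so there is a unique $t_p>0$ with

$$
(1+t_p)e^{-t_p}=p. \tag{4}
$$

**Lemma 4.** *If $\beta_1>\beta_2\ge t_p/\Delta$, then $0<\tilde\pi^{\beta_1}(a^*)-p<\tilde\pi^{\beta_2}(a^*)-p$.*

Since $1+t\le2e^{t/2}$, we have $t_p\le2\log(2/p)$. Appendix C.3 shows that $t_p$ is optimal up to an additive $o(1)$ as $p\to0$.

## 6 Conclusion

The theory of RS-GRPO can be organized around Eq. (2). Its derivative at the current policy is the policy gradient theorem. Its value there is the centering relation, which removes optimal actions from the bandit estimates. A natural next question is whether this reduction also helps with sampled updates.

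## Appendix A: Limitations

As in [6], the statements concern exact gradients, and the lemmas concern one step of a tabular softmax policy. We make no claim about finite-sample estimators or long-run convergence. The threshold in Lemma 4 is asymptotically sharp in the worst case over bandits with given $p$ and $\Delta$. A particular bandit may admit a smaller one.

## Appendix B: Details About the Earlier Proofs

For Theorem 1, the earlier route uses two differentiations. Differentiating $\mathcal J_x$ gives the weight $e^{\beta r}/(\beta\,\mathbb E[e^{\beta r}])$, which diverges as $\beta\to0$. Differentiating $\sum_y\pi_\theta(y)=1$ gives the zero-mean score identity, which justifies subtracting $1/\beta$. Eq. (2) already contains the centered weight, so one differentiation suffices and $\beta=0$ is included.

For Lemma 2, the construction in [6] imposes a constraint that makes the second-best advantage positive, and then takes that action's probability close to one. These conditions alone do not imply the inequality used next. For example, $r=(1,\frac12,0)$ and $\pi=(\varepsilon,1-3\varepsilon,2\varepsilon)$ satisfy them for small $\varepsilon$. The second action has advantage $A_2=\varepsilon/2$, so $\pi_2^2A_2-\pi_1<0$, whereas the argument needs this quantity to be positive. Shrinking the optimal mass further repairs the step. Our proof avoids the issue by starting with that mass equal to zero.

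## Appendix C: Deferred Proofs

### C.1 Proof for Theorem 1

*Proof.* Fix $x$ and $\theta$, and hold the function $A:=A_\beta^{\pi_\theta}$ fixed. By Eq. (2), for every parameter $\eta$,

$$
\sum_y\pi_\eta(y|x)\,A(y)=\varphi_\beta\big(\mathcal J_x(\pi_\eta)-\mathcal J_x(\pi_\theta)\big).
$$

Differentiate in $\eta$ at $\eta=\theta$. Since $\varphi_\beta'(0)=1$,

$$
\sum_yA(y)\,\nabla_\theta\pi_\theta(y|x)=\nabla_\theta\mathcal J_x(\pi_\theta).
$$

Substitute $\nabla_\theta\pi_\theta=\pi_\theta\nabla_\theta\log\pi_\theta$ and average over $x$. ∎

### C.2 Analysis of the One-Step Update

Write $r_i$, $\pi_i$ and $A_i$ for the reward, probability and risk-sensitive advantage of action $i$. Let $\mathcal I^*$ be the set of optimal actions, and put

$$
p=\sum_{i\in\mathcal I^*}\pi_i\in(0,1),\qquad \Delta_i=\max_jr_j-r_i,\qquad \Delta=\min_{i\notin\mathcal I^*}\Delta_i.
$$

For a softmax policy, $\partial_{\theta_i}\log\pi_j=\mathbf 1\{i=j\}-\pi_i$. Theorem 1 and Eq. (3) show that the gradient has coordinates $g_i=\pi_iA_i$. The updated policy is therefore

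$$
\tilde\pi^\beta_i=\frac{\pi_ie^{\alpha g_i}}{\sum_j\pi_je^{\alpha g_j}}. \tag{5}
$$

Let $\tilde p(\beta)$ be its total mass on $\mathcal I^*$.

**Lemma 5** (General version of Lemma 2). *Suppose that $r$ takes at least three values, and fix $\beta\in\mathbb R$. There is a softmax policy with $\tilde\pi_i^\beta<\pi_i$ for all $i\in\mathcal I^*$ and all $\alpha>0$.*

*Proof.* Choose suboptimal actions $m,\ell$ with $r_m>r_\ell$. Consider first the distribution with mass $2/3$ on $m$ and $1/3$ on $\ell$. Since $A_m>A_\ell$, Eq. (3) gives $g_m=-g_\ell>0$. Hence $\sum_j\pi_jg_j=g_m/3>0$, while $g_i=0$ on $\mathcal I^*$.

The expressions $g_j=\pi_jA_j$ are continuous on the closed simplex. So some nearby distribution of full support, which is a softmax policy, still satisfies $\sum_j\pi_jg_j>g_i$ for all $i\in\mathcal I^*$. For that policy and every $\alpha>0$, Jensen's inequality gives

$$
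\sum_j\pi_je^{\alpha g_j}\ge e^{\alpha\sum_j\pi_jg_j}>e^{\alpha g_i}.
$$

Now apply Eq. (5). ∎

**Reduction to suboptimal actions.** For the remaining lemmas, fix $\pi$ and $\alpha>0$. By Eqs. (3) and (5), the optimal actions share an advantage $A_*$, and

$$
A_*=-\frac1p\sum_{i\notin\mathcal I^*}\pi_iA_i,\qquad
\frac{\tilde p}{1-\tilde p}=\frac{\sum_{i\in\mathcal I^*}\pi_ie^{\alpha\pi_iA_*}}{\sum_{i\notin\mathcal I^*}\pi_ie^{\alpha\pi_iA_i}}.
$$

Raising a suboptimal $A_i$ lowers the numerator and raises the denominator. We conclude:

> **(★)** $\tilde p$ depends on $\beta$ only through $(A_i)_{i\notin\mathcal I^*}$. It is strictly decreasing in each of these variables, and it equals $p$ when they all vanish.

For $\beta>0$, rewrite Eq. (1) as

$$
A_i=\frac{w_i-1}{\beta},\qquad w_i=\frac{e^{-\beta\Delta_i}}{Z},\qquad Z=\sum_j\pi_je^{-\beta\Delta_j}.
$$

Note that $Z>p$ and that $Z$ decreases in $\beta$.

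**Lemma 6** (General version of Lemma 3). *If $\beta\Delta\ge\log(1/p)$, then $\tilde p(\beta)>p$ for every $\alpha>0$.*

*Proof.* For $i\notin\mathcal I^*$ we have $w_i<e^{-\beta\Delta}/p\le1$, so $A_i<0$. Apply (★). ∎

**Lemma 7** (General version of Lemma 4). *If $\beta_1>\beta_2\ge t_p/\Delta$, then $0<\tilde p(\beta_1)-p<\tilde p(\beta_2)-p$ for every $\alpha>0$.*

*Proof.* Positivity follows from Lemma 6, because $e^{-t_p}<p$. For monotonicity, let $\beta\ge t_p/\Delta$ and $i\notin\mathcal I^*$, and let primes denote derivatives in $\beta$. Since $Z$ decreases, $w_i'\ge-\Delta_iw_i$. Therefore

$$
\beta^2A_i'=1-w_i+\beta w_i'\ \ge\ 1-\frac{(1+\beta\Delta_i)e^{-\beta\Delta_i}}{Z}\ \ge\ 1-\frac pZ\ >\ 0,
$$

where the second inequality uses $\beta\Delta_i\ge t_p$ and Eq. (4). Every suboptimal advantage is thus strictly increasing on $[t_p/\Delta,\infty)$. Apply (★). ∎

### C.3 Sharpness of the Threshold

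This subsection is not needed for any of the preceding proofs. For $0<p<e^{-2}$, let $s_p>2$ solve $(s_p-1)e^{-s_p}=p$. The function $(s-1)e^{-s}$ decreases strictly from $e^{-2}$ to $0$ on $[2,\infty)$. Hence $s_p$ is well defined, and $s_p\to\infty$ as $p\to0$.

**Lemma 8.** *Consider two actions with gap $\Delta$ and optimal mass $p<e^{-2}$. Then $\tilde p(\beta)$ is strictly increasing for $2\le\beta\Delta\le s_p$, and $0<t_p-s_p\le2/(s_p-2)$. In particular, $t_p$ in Lemma 7 cannot be replaced by any number below $s_p=t_p-o(1)$.*

*Proof.* Put $t=\beta\Delta$, so that $Z=p+(1-p)e^{-t}<p+e^{-t}$. The suboptimal action has $1-w=p(1-e^{-t})/Z$ and $\beta w'=-pte^{-t}/Z^2$. For $2\le t\le s_p$, its advantage therefore satisfies

$$
\beta^2A'=\frac p{Z^2}\Big(Z(1-e^{-t})-te^{-t}\Big)<\frac p{Z^2}\Big(p-(t-1)e^{-t}\Big)\le0.
$$

By (★), $\tilde p$ is strictly increasing on this range.

The difference $d=t_p-s_p$ is positive because $(1+s_p)e^{-s_p}>p$. Dividing the equations that define $t_p$ and $s_p$ gives

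$$
1+d\le e^d=\frac{1+t_p}{s_p-1}=1+\frac{d+2}{s_p-1},
$$

which rearranges to $d\le2/(s_p-2)$. ∎
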